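\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\AHP}{\mathrm{AHP}}

\title{\bf A Sharp Threshold for Periodicity Detection by the Asymmetric Huber Periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymmetric Huber periodogram (AHP) searches for hidden periodicities by varying an asymmetry parameter while its threshold is held at $k$ sample standard deviations. We determine how far $k$ can be lowered before this search acquires a blind spot. The critical value is $\kappa=(4\sqrt2-5)^{-1/2}\approx1.2339$. Consider a strongly mixing series with finite variances and a periodic, nonconstant marginal distribution, observed over whole periods. If $k\ge\kappa$, its AHP has an ordinate of the order of the sample size $n$ at some asymmetry parameter. For every $k<\kappa$, we construct such a series whose AHP is $O_P(\log n)$, uniformly over the nonzero Fourier frequencies and over asymmetry parameters bounded away from $0$ and $1$. Behind this dichotomy is a uniqueness theorem: the asymmetric Huber quantiles of all levels determine a distribution when the threshold is at least $\kappa$ standard deviations, and no smaller constant suffices. Two thresholds together determine every distribution, provided that their ratio is not a quotient of odd integers.
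\end{abstract}

\section{Introduction}

The ordinary periodogram (PG) is obtained from least squares regression on sinusoids, and it responds to a cycle in the mean of a time series. A cycle in the spread or shape of the distribution may leave no peak in it. Asymmetric regression offers a remedy. The quantile periodogram (QP) of \citet{li2012} is built on quantile regression, and the expectile periodogram (EP) on the asymmetric least squares of \citet{newey1987}. Both are computed over a range of levels. Since the quantiles determine a distribution, and the expectiles determine an integrable one, a change in the marginal distribution must be visible at some level. Related quantile-based spectra are studied by \citet{hagemann2011} and \citet{dette2015}.

\citet{chen2025} introduced the asymmetric Huber periodogram (AHP), which extends the Huber periodogram of \citet{wen2021}. It has an asymmetry parameter $\alpha$ and a threshold $\psi$, and the QP and the EP are its limits as $\psi\to0$ and $\psi\to\infty$. They derived its limiting distribution, proposed a Fisher-type test, and showed in examples that varying $\alpha$ uncovers periodicities missed by the PG. Their thresholds are $\psi=k\hat\sigma$, where $\hat\sigma$ is the sample standard deviation and $k=0.674$, $0.935$ or $1.345$. In their experiments, smaller values of $k$ give better protection against outliers. It is therefore natural to ask whether the detection seen in those examples can be guaranteed in general, and for how small a $k$.

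The answer depends on the information carried by the asymmetric Huber quantiles (AHQs), which belong to the M-quantiles of \citet{breckling1988}. \citet{jones1994} represented M-quantiles as ordinary quantiles of a transformed distribution, and \citet[Theorem 2.1]{daouia2019} extended this representation to a class that includes the Huber loss. \citet{taggart2022} gave an integral equation for the AHQs and described when they are single-valued. To our knowledge, this literature contains no condition on the size of $\psi$ under which the transformation can be inverted.

In this paper, we find the optimal condition in terms of the standard deviation. Let
\begin{equation}\label{kappa}
\kappa=(4\sqrt2-5)^{-1/2}=1.23385\ldots.
\end{equation}
A distribution with standard deviation $\sigma$ is determined by its AHQs, among all distributions, whenever $\psi\ge\kappa\sigma$. For every smaller ratio $\psi/\sigma$, this fails for some symmetric distribution with a smooth positive density. As a consequence, the AHP with $k\ge\kappa$ detects, at some $\alpha$, every periodicity in the marginal distribution of a strongly mixing series with finite variances. No $k<\kappa$ has this property. The customary choice $1.345$ thus lies above the boundary, whereas $0.935$ and $0.674$ lie below it. We also show that a suitable pair of thresholds, such as $\psi$ and $2\psi$, restores the guarantee for arbitrarily small $\psi$.

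Section~\ref{s2} recalls the definitions. Section~\ref{s3} presents the identification results, Section~\ref{s4} applies them to periodicity detection, and Section~\ref{s5} discusses what remains open. All proofs are collected in Appendix~A.

\section{Asymmetric Huber Periodogram and Quantiles}\label{s2}

\subsection{Periodogram}

For $\alpha\in(0,1)$ and $\psi>0$, let $\rho_{\alpha,\psi}$ be the convex loss with $\rho_{\alpha,\psi}(0)=0$ and derivative
\[
\dot\rho_{\alpha,\psi}(z)=|\alpha-\mathbf 1(z<0)|\,\max\{-\psi,\min(z,\psi)\}.
\]
For a Fourier frequency $\omega_\nu=2\pi\nu/n\in(0,\pi)$, put $\mathbf x_t=[1,\cos(\omega_\nu t),\sin(\omega_\nu t)]^\top$, and let $\hat\beta$ be any minimizer of $\sum_{t=1}^n\rho_{\alpha,\psi}(y_t-\mathbf x_t^\top\beta)$. Then
\[
\AHP_n(\omega_\nu,\alpha,\psi)=\frac n4\bigl(\hat\beta_2^2+\hat\beta_3^2\bigr).
\]
At $\omega_\nu=\pi$, the sine regressor is dropped and the ordinate is $n\hat\beta_2^2$.

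\subsection{Quantiles and Spectrum}

Let $Y$ have distribution function $F$. An AHQ of level $\alpha$ is a solution $\mu$ of $\E\dot\rho_{\alpha,\psi}(Y-\mu)=0$. Two distributions \emph{have the same AHQs at $\psi$} if their solution sets agree for every $\alpha\in(0,1)$. We call $F$ \emph{determined at $\psi$} if no other distribution on $\mathbb R$ has the same AHQs at $\psi$.

Define
\[
a(x)=\frac1\psi\int_{x-\psi}^xF(z)\,dz,\qquad
b(x)=\frac1\psi\int_x^{x+\psi}\{1-F(z)\}\,dz=1-a(x+\psi).
\]
The AHQ equation reads $\alpha b(\mu)=(1-\alpha)a(\mu)$; see \citet[equation (3.6)]{taggart2022}. If $F$ is nondegenerate, then $a+b>0$, and the equation becomes $\Lambda(\mu)=\alpha$, where
\[
\Lambda=\frac a{a+b}.
\]
The function $\Lambda$ is a continuous distribution function, and $\{0<\Lambda<1\}$ is the interior $J=(x_-,x_+)$ of the convex hull of the support of $F$. Hence two nondegenerate distributions have the same AHQs exactly when they share $\Lambda$, in which case they also share $J$. A point mass is always determined, because no nondegenerate distribution has the same AHQ at two levels.

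For a stationary series with a positive density and AHQ $\mu$, let $\gamma(\tau,\alpha,\psi)$ be the autocovariance function of $\dot\rho_{\alpha,\psi}(y_t-\mu)$. When it is absolutely summable, the asymmetric Huber spectrum (AHS) is
\[
g(\omega,\alpha,\psi)=\{\E\ddot\rho_{\alpha,\psi}(y_t-\mu)\}^{-2}\sum_{\tau\in\mathbb Z}\gamma(\tau,\alpha,\psi)\cos(\omega\tau).
\]

\section{Identification Analysis}\label{s3}

\subsection{One Threshold}

Our first result needs neither a density nor any assumption on the competing distribution.

\begin{theorem}\label{t1}
Let $F$ have finite standard deviation $\sigma$. If $\psi\ge\kappa\sigma$, with $\kappa$ as in \eqref{kappa}, then $F$ is determined at $\psi$.
\end{theorem}
\noindent{\it Proof.} Given in Appendix~\ref{a2}.

\medskip
The difference of two distributions with the same AHQs obeys a recursion with step $\psi$, which can be solved starting from either tail. The two solutions must match on an open set. Differentiating the matching condition shows that $F$ puts substantial mass outside a central window of length $2\psi$, and a sharp moment inequality then bounds the variance from below. The next theorem shows that nothing is lost in this argument.

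\begin{theorem}\label{t2}
(a) Let $\sigma>0$, $0<k<\kappa$ and $\psi=k\sigma$. There exist an even, positive $C^\infty$ density $f$, with variance $\sigma^2$ and moments of all orders, and an even $C^\infty$ function $h$ with
\[
|h|\le f/2,\qquad \int h(x)\,dx=0,\qquad \int x^2h(x)\,dx>0,
\]
such that all the densities $f+\xi h$, $|\xi|\le1$, have the same AHQs at $\psi$.

(b) For every $\psi>0$, some compactly supported distribution with an atom of mass greater than $1/2$ is not determined at $\psi$.
\end{theorem}
\noindent{\it Proof.} Given in Appendix~\ref{a3}.

\medskip
\noindent{\it Remark 1.} Below $\kappa$, the AHQs need not even determine the variance. The constant comes from the symmetric four-point law in which $|Y|=(3-2\sqrt2)\psi$ with probability $1/\sqrt8$ and $|Y|=\psi$ otherwise. Its variance is $(4\sqrt2-5)\psi^2$, and the examples in (a) are perturbations of it.

\medskip
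\noindent{\it Remark 2.} The atom in (b) can be spread over an arbitrarily short interval. Theorem~\ref{t1} therefore fails, whatever the constant, if $\sigma$ is replaced by the median absolute deviation.

\subsection{Two Thresholds}

\begin{theorem}\label{t3}
Let $F$ and $\tilde F$ have the same AHQs at both $\psi_1$ and $\psi_2$, where $0<\psi_1<\psi_2$. If $F$ has unbounded support, or if $\psi_2/\psi_1$ is not a quotient of two odd integers, then $F=\tilde F$.
\end{theorem}
\noindent{\it Proof.} Given in Appendix~\ref{a4}.

\medskip
By Theorems~\ref{t2} and~\ref{t3}, the smallest number of fixed thresholds that determine every distribution is exactly two. The arithmetic condition is analogous to those in the two-radius theorems of integral geometry \citep{zalcman1972}, although the transformation here is nonlinear in $F$.

\section{Hidden Periodicity Detection}\label{s4}

\subsection{Guaranteed Detection}

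We impose the following conditions.
\begin{itemize}
\item[P1.] The series $\{y_t\}$, which need not be stationary, is strongly mixing. No rate is required.
\item[P2.] For some integer $T\ge2$, the distribution $F_t$ of $y_t$ satisfies $F_{t+T}=F_t$, and $F_1,\ldots,F_T$ are not all equal.
\end{itemize}
We say that a possibly random threshold $\psi_n$ \emph{detects the periodicity} if there are $\alpha\in(0,1)$, an integer $1\le j\le T/2$ and $d>0$ such that
\[
\Pr\{\AHP_n(2\pi j/T,\alpha,\psi_n)\ge dn\}\longrightarrow1
\]
as $n\to\infty$ through multiples of $T$. Let $\hat\sigma_n$ be the sample standard deviation.

\begin{theorem}\label{t4}
Suppose that (P1) and (P2) hold.

(a) If the $F_t$ have finite variances and $k\ge\kappa$, then $k\hat\sigma_n$ detects the periodicity.

(b) If $\psi_1,\psi_2>0$ are fixed and $\psi_2/\psi_1$ is not a quotient of two odd integers, then at least one of them detects the periodicity. No moment condition is needed.
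\end{theorem}
\noindent{\it Proof.} Given in Appendix~\ref{a5}.

\subsection{Blind Spots and the Fisher-Type Test}

The Fisher-type test of \citet{chen2025} takes a fixed number $q\ge2$ of Fourier frequencies converging to distinct points of $(0,\pi)$. It compares the ratio of the largest of these ordinates to their sum with the law of the same ratio for $q$ independent standard exponential variables.

\begin{theorem}\label{t5}
Fix $0<k<\kappa$, and take $\sigma$, $\psi$, $f$ and $h$ as in Theorem~\ref{t2}(a). Given a sequence $\{\xi_t\}$ in $[-1,1]$, let the $y_t$ be conditionally independent with densities $f+\xi_th$.

(a) Let $\xi_t=\cos(2\pi t/T)$ for an integer $T\ge2$. Then (P1) and (P2) hold and $\Var(y_t)$ is a nonconstant sinusoid, but for every $\alpha_0\in(0,1/2)$,
\begin{equation}\label{blind}
\sup_{\alpha_0\le\alpha\le1-\alpha_0}\ \max_{1\le\nu\le n/2}\AHP_n(\omega_\nu,\alpha,k\hat\sigma_n)=O_P(\log n).
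\end{equation}
In contrast, $k'\hat\sigma_n$ detects the periodicity for every positive $k'\ne k$.

(b) Let $\{\xi_t\}$ be stationary and strongly mixing, with mean zero and absolutely summable autocovariances $\gamma_\xi$. For every $\alpha$, the AHS $g(\omega,\alpha,\psi)$ is constant in $\omega$, and the rejection probability of the Fisher-type test at $(\alpha,\psi)$ converges to its nominal level. For every positive $\psi'\ne\psi$, there are $\alpha$, $d_0$ and $d_1>0$ such that
\[
g(\omega,\alpha,\psi')=d_0+d_1\sum_{\tau\in\mathbb Z}\gamma_\xi(\tau)\cos(\omega\tau).
\]
\end{theorem}
\noindent{\it Proof.} Given in Appendix~\ref{a6}.

\medskip
In (b), the volatility may have an arbitrarily sharp spectral peak. The peak appears in the AHS, for a suitable $\alpha$, at every threshold except the one in use.

\section{Conclusion}\label{s5}

Under (P1), (P2) and finite variances, scanning the AHP over $\alpha$ at the threshold $k\hat\sigma_n$ is guaranteed to detect the periodicity if and only if $k\ge(4\sqrt2-5)^{-1/2}$. A user who prefers a smaller fixed threshold can keep the guarantee by also computing the AHP at twice that threshold.

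These are worst-case asymptotic statements. The examples are specially constructed, and the positive results give neither the detecting level $\alpha$ nor a uniform bound on the required sample size. We have also not decided whether the exception in Theorem~\ref{t3}, bounded support together with a quotient of odd integers, is necessary.

\appendix
\section*{Appendix A}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Lemmas and Proofs}\label{a1}

In Appendices~\ref{a1}--\ref{a3}, we rescale so that $\psi=1$. A \emph{lattice} is a set $x+\mathbb Z$. Let $F$ be nondegenerate and put $r=a/b$. This function is nondecreasing, with limits $0$ and $\infty$. It equals $0$ for $x\le x_-$, and we set $1/r=0$ for $x\ge x_+$. Define
\[
u(x)=\sum_{j\ge1}(-1)^{j-1}\prod_{i=1}^jr(x-i),\qquad
v(x)=\sum_{j\ge1}(-1)^{j-1}\prod_{i=1}^j\frac1{r(x+i)},
\]
for $x<x_++1$ and $x>x_--1$, respectively. Both series converge absolutely. Set
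\[
U=a(1-u),\qquad V=b(1-v).
\]
The reflection $Y\mapsto-Y$ exchanges the roles of $(a,u,U)$ and $(b,v,V)$. The alternating series bound gives
\begin{equation}\label{alt}
0\le u(x)\le r(x-1)\quad\text{whenever }r(x-1)\le1.
\end{equation}
Since $u(x)=r(x-1)\{1-u(x-1)\}$ and $b(x-1)=1-a(x)$, we also have
\begin{equation}\label{rec}
u(x)=\frac{U(x-1)}{1-a(x)},\qquad U(x)=\Gamma\{a(x),U(x-1)\},\qquad \Gamma(s,w):=s-\frac{sw}{1-s}.
\end{equation}

\begin{lemma}\label{l1}
Let $F\ne\tilde F$ have the same AHQs at $\psi=1$. Then $r$ is strictly increasing on $J$. The improper integral $P(x)=\int_{-\infty}^x(\tilde F-F)$ exists, is bounded and continuous, vanishes off $J$, and is not identically zero. With $D(x)=P(x)-P(x-1)$, the following hold.
\begin{itemize}
\item[(i)] $P(x)=\{1-u(x)\}D(x)=-\{1-v(x)\}D(x+1)$ for $x\in J$.
\item[(ii)] $U=V$ on the open set $\{P\ne0\}$.
\item[(iii)] $\sgn P(x+1)=-\sgn P(x)$ whenever $x,x+1\in J$, where $\sgn0=0$.
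\item[(iv)] If $P(x)\ne0$ and $r(x)\ne1$, then $x-1\in J$ or $x+1\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
Both distributions are nondegenerate. Start from $D=\tilde a-a$, so that $\tilde b(x)-b(x)=-D(x+1)$. The equality $\tilde\Lambda=\Lambda$ means $\tilde ab=a\tilde b$, which is equivalent to
\begin{equation}\label{key}
b(x)D(x)+a(x)D(x+1)=0,\qquad x\in\mathbb R.
\end{equation}
As $|D|\le1$ and $r$ has limits $0$ and $\infty$, the function $D$ decays at least geometrically in both directions. Also $\tilde F-F\to0$ at $\pm\infty$. Hence $P(x)=\sum_{j\ge0}D(x-j)$ exists and has a finite limit $P(\infty)=\sum_{j\in\mathbb Z}D(x+j)$, the same for all $x$. Thus $P$ is bounded and continuous, and $P\not\equiv0$ because $F\ne\tilde F$.

The function $D$ vanishes off $J'=(x_-,x_++1)$. For $x\in J$, \eqref{key} gives $\sgn D(x+1)=-\sgn D(x)$. Therefore, if $D$ vanishes at one point of $J'$, it vanishes on the whole lattice through that point. Such a zero exists in $[x,x+1]$ for any $x\in J$, by continuity. It follows that $P(\infty)=0$, so $P$ vanishes off $J$.

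Suppose that $\Lambda=\alpha$ on $[x_1,x_2]\subset J$, with $x_1<x_2$. Since $a$ is nondecreasing and $b$ is nonincreasing, both are constant there. This forces $F$ to be constant on $(x_1-1,x_2+1)$, with value $\alpha$, and the same holds for $\tilde F$. Then $D=0$ on $[x_1,x_2+1]\subset J'$, which meets every lattice. Hence $P\equiv0$, a contradiction. So $r$ is strictly increasing on $J$.

Inserting \eqref{key} into $P(x)=\sum_{j\ge0}D(x-j)=-\sum_{j\ge1}D(x+j)$ gives (i). By (i), for $x\in J$,
\[
P(x)\{V(x)-U(x)\}=\{1-u(x)\}\{1-v(x)\}\{b(x)D(x)+a(x)D(x+1)\}=0,
\]
which proves (ii). If $x\in J$ and $r(x)\le1$, then $r(x-1)<1$, so $u(x)<1$ by \eqref{alt}. Likewise, $r(x)\ge1$ implies $v(x)<1$. In either case (i) gives $\sgn P(x)=\sgn D(x)$, and (iii) follows. Finally, if neither $x-1$ nor $x+1$ lies in $J$, then \eqref{key} reads $\{b(x)-a(x)\}P(x)=0$. This proves (iv).
\end{proof}

\begin{lemma}\label{l2}
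Suppose that $a(m)\le1/2$ and that $m+\mathbb Z$ contains no atom of $F$. At every $x\in\{m,m-1,\ldots\}$, the function $U$ is differentiable, $|U'(x)|\le F(x)$, and
\begin{equation}\label{der}
U'(x)=a'(x)\Bigl\{1-\frac{u(x)}{1-a(x)}\Bigr\}-\frac{a(x)}{1-a(x)}\,U'(x-1),
\qquad a'(x)=F(x)-F(x-1).
\end{equation}
\end{lemma}

\begin{proof}
The functions $a$ and $b$ are $1$-Lipschitz and $b(m-1)\ge1/2$. Hence $r$ is bounded and Lipschitz on $(-\infty,m-3/4]$. Since $r\to0$ at $-\infty$, the $j$th term of the series for $u$ has supremum and Lipschitz constant $O(2^{-j})$ on $(-\infty,m+1/4]$. Each term is differentiable at the lattice points. By dominated convergence, $U$ is differentiable there, with bounded derivatives. Differentiating \eqref{rec} gives \eqref{der}.

At these points $a(x)\le1/2$ and $r(x-1)=a(x-1)/\{1-a(x)\}\le1$, so $0\le u(x)\le1$. The coefficients of $a'(x)$ and $U'(x-1)$ in \eqref{der} therefore have modulus at most one, and the second tends to zero as $x\to-\infty$. Iterating gives $|U'(x)|\le\sum_{j\ge0}a'(x-j)=F(x)$.
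\end{proof}

\subsection{Proof of Theorem~\ref{t1}}\label{a2}

Suppose that $F$ has finite variance and is not determined at $\psi=1$. We show that $\Var(Y)>4\sqrt2-5$.

\medskip
\noindent{\it Step 1: a central point.} The set $\{P\ne0\}$ is open and nonempty. Excluding countably many lattices, choose one that meets this set and contains neither an atom of $F$ nor the point where $r=1$. By Lemma~\ref{l1}(iii), $P\ne0$ at all its points in $J$. Choose $m$ in this lattice with $a(m)\le1/2\le a(m+1)$, so that $b(m)\le1/2$ as well.

We claim that $m\in J$. If $m\le x_-$, then $m+1$ is the first lattice point in $J$, because $a(m+1)>0$. At that point $u=0$, $r>1$ and $v\ge0$. Hence $U=a>b\ge V$ there, contrary to Lemma~\ref{l1}(ii). Reflection excludes $m\ge x_+$. Thus $P(m)\ne0$, and $U=V$ in a neighborhood of $m$.

\medskip
\noindent{\it Step 2: the matching conditions.} From now on, $a,b,u,v$ without an argument denote values at $m$. Put $X=Y-m$ and
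\begin{gather*}
s_-=\Pr(X<-1),\qquad p_-=\Pr(-1<X<0),\\
s_+=\Pr(X>1),\qquad p_+=\Pr(0<X<1),\qquad p=p_-+p_+=1-s_--s_+.
\end{gather*}
Lemma~\ref{l2} and its reflection give
\[
U'(m)\ge p_-+s_--\frac{s_-+up_-}{1-a},\qquad
-V'(m)\ge p_++s_+-\frac{s_++vp_+}{1-b}.
\]
The equalities $U(m)=V(m)$ and $U'(m)=V'(m)$ therefore imply
\begin{equation}\label{match}
a(1-u)=b(1-v),\qquad 1\le\frac{s_-+up_-}{1-a}+\frac{s_++vp_+}{1-b}.
\end{equation}
By reflection, assume that $a\ge b$. The lattice avoids $r=1$, so \eqref{alt} and its reflection show that $u$, $u(m-1)$, $v$ and $v(m+1)$ lie in $[0,1)$. The first relation in \eqref{match} gives $v\le u$ and $a-b=au-bv\le u/2$. The second, multiplied by $1-a$, then gives
\begin{equation}\label{pbound}
p\le a+up.
\end{equation}
Furthermore, by \eqref{rec},
\begin{equation}\label{tail}
\min\{s_-,\E(-X-1)_+\}\ge a(m-1)\ge U(m-1)=u(1-a)\ge u/2.
\end{equation}
In particular, $p\le1-u/2$. Since $p-(a+b)/2=(p-a)+(a-b)/2\le up+u/4$, we obtain
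\begin{equation}\label{excess}
p-\frac{a+b}2\le\min\Bigl\{1-\frac u2,\ u\Bigl(\frac54-\frac u2\Bigr)\Bigr\}.
\end{equation}
Finally, $u>0$. Otherwise $u=v=0$, and \eqref{rec} and its reflection give $a(m-1)=b(m+1)=0$. Then $s_-=s_+=0$ and $p=1$, contrary to \eqref{pbound}.

\medskip
\noindent{\it Step 3: the moment inequality.} By \eqref{tail} and its reflection, there are $\theta_\pm\in[0,1]$ such that $W_\pm=\theta_\pm(\pm X-1)_+$ satisfy $\E W_-=u(1-a)$ and $\E W_+=v(1-b)$. Let
\[
C=\max\{-1,\min(X,1)\},\qquad X^*=C-W_-+W_+.
\]
Since $X^*$ is a $1$-Lipschitz function of $X$, we have $\Var(Y)\ge\Var(X^*)$. Also $\E C=b-a$ and $\E|C|=a+b$, so \eqref{match} gives $\E X^*=v-u$.

Let $c=3-2\sqrt2$, for which $(1-c)^2=4c<0.7$ and $4c-c^2=4\sqrt2-5$. Pointwise,
\[
(X^*)^2\ge C^2+2W_-+W_-^2,\qquad
C^2\ge2c|C|-c^2+(1-c)^2\mathbf 1(|X|>1).
\]
Here $2\E W_-\ge u$. As $0<s_-\le a\le1/2$, the Cauchy--Schwarz inequality gives $\E W_-^2\ge(\E W_-)^2/s_-\ge u^2/2$. Using $(v-u)^2\le u^2$, we arrive at
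\[
\Var(Y)\ge4c-c^2+u\Bigl(1-\frac u2\Bigr)-4c\Bigl(p-\frac{a+b}2\Bigr).
\]
If $u\ge0.7$, the first bound in \eqref{excess} shows that the last two terms have a positive sum. If $0<u<0.7$, the second bound does so, because $0.7(5/4-u/2)<1-u/2$. Hence $\Var(Y)>4\sqrt2-5$. \qed

\subsection{Proof of Theorem~\ref{t2}}\label{a3}

\noindent{\bf Part (a).} With $\psi=1$, the required variance is $\sigma^2=k^{-2}>4\sqrt2-5$. For a symmetric distribution, $V(x)=U(-x)$. We first construct such a distribution with $U$ even near zero.

\medskip
\noindent{\it Step 1: arranging $U'(0)=0$.} Let $c=3-2\sqrt2$ and $\tau_*=1-1/\sqrt8$. Since $(1-\tau_*)c^2+\tau_*=4\sqrt2-5$, there is an interval $[\tau_1,\tau_2]\subset(0,1)$, with $\tau_*$ in its interior, on which $(1-\tau)c^2+\tau<\sigma^2$.

For $\tau$ in this interval and small $\epsilon>0$, let $X$ be symmetric, with $|X|$ equal to $c$, $1+\epsilon$ and $R/\sqrt\epsilon$ with probabilities $1-\tau$, $\tau-\epsilon$ and $\epsilon$. Here $R>0$ is given by
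\[
R^2=\sigma^2-(1-\tau)c^2-(\tau-\epsilon)(1+\epsilon)^2-\epsilon^4.
\]
Let $Y=X+\epsilon^2Z$, with $Z$ an independent standard normal variable. Then $\Var(Y)=\sigma^2$. For fixed $\epsilon$, the function $r$ and each of its derivatives are $O(e^{-\theta x^2})$ as $x\to-\infty$, for some $\theta>0$ and uniformly in $\tau$. Termwise differentiation shows that $U$ is $C^\infty$ and that $U'(0)$ is continuous in $\tau$.

As $\epsilon\to0$, uniformly in $\tau$,
\[
a(0)\to a_\tau:=\frac{\tau+(1-\tau)c}2,\qquad a'(0)\to\frac{1-\tau}2,\qquad a'(-1)\to\frac\tau2,
\]
while $a(-1)$, $r(-1)$, $u(0)$ and $u(-1)$ tend to zero. Lemma~\ref{l2} gives $U'(-1)\to\tau/2$, and then
\[
U'(0)\to\frac{1-\tau-a_\tau}{2(1-a_\tau)}.
\]
The numerator is strictly decreasing in $\tau$ and vanishes at $\tau_*$. By the intermediate value theorem, we can fix a small $\epsilon$ and then a $\tau$ for which $U'(0)=0$ and $r(-1)<1/5$.

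\medskip
\noindent{\it Step 2: making $U$ even near zero.} With $\Gamma$ as in \eqref{rec}, define
\[
\Phi(m,z)=\Gamma\bigl[a(m)-z,\ \Gamma\{a(m-1)+z,\,U(m-2)\}\bigr]
\]
near the origin, so that $\Phi(m,0)=U(m)$. Since $u(0),u(-1)<1/5$ and $a(-1)\le a(0)\le1/2$,
\[
\partial_z\Phi(0,0)=-\Bigl\{1-\frac{u(0)}{1-a(0)}\Bigr\}-\frac{a(0)}{1-a(0)}\Bigl\{1-\frac{u(-1)}{1-a(-1)}\Bigr\}<0.
\]
By the implicit function theorem, the equation $\Phi(m,z)=\Phi(-m,-z)$ has a locally unique smooth solution $z=\zeta(m)$ with $\zeta(0)=0$. Uniqueness makes $\zeta$ odd, and $U'(0)=0$ gives $\zeta'(0)=0$. Hence $\zeta^{(i)}(m)=O(|m|^{3-i})$ for $i=0,1,2$.

Take an even $\chi\in C_c^\infty(-1,1)$ equal to one on $[-1/2,1/2]$. For small $\delta\in(0,1/4)$, put
\[
z(m)=\zeta(m)\chi(m/\delta),\qquad Q(x)=z(1+x)+z(1-x).
\]
The function $Q$ is even and supported near $\pm1$, and $\sup|Q''|=O(\delta)$. For small $\delta$, therefore, $F+Q'$ has an even, positive $C^\infty$ density $f$. Its variance is still $\sigma^2$, because $z$ is odd and so $\int x^2Q''=2\int Q=0$.

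For $|m|<\delta/2$, this modification replaces $a(m)$ by $a(m)-\zeta(m)$ and $a(m-1)$ by $a(m-1)+\zeta(m)$, and leaves $U(m-2)$ unchanged. The new value of $U(m)$ is $\Phi\{m,\zeta(m)\}$, which is even in $m$. All notation now refers to $f$. Choose $\delta'\in(0,\delta/2)$ so small that $r(-1+\delta')<1/5$. Then $U=V$ on $I=(-\delta',\delta')$.

\medskip
\noindent{\it Step 3: the perturbation.} Take an even, nonnegative, nonzero $\phi\in C_c^\infty(I)$. For $m\in I$ and $j\ge0$, define
\begin{align*}
D(m-j)&=(-1)^j\phi(m)a(m)\prod_{i=1}^jr(m-i),\\
D(m+1+j)&=(-1)^{j+1}\phi(m)b(m)\prod_{i=1}^j\frac1{r(m+i)},
\end{align*}
and let $D=0$ off $I+\mathbb Z$. Then $D$ is smooth and satisfies \eqref{key}, and $D(1-x)=-D(x)$ by symmetry. Its sum over $m+\mathbb Z$ is $\phi(m)\{U(m)-V(m)\}=0$. Consequently,
\[
P(x):=\sum_{j\ge0}D(x-j)=-\sum_{j\ge1}D(x+j)
\]
is even and satisfies $P(x)-P(x-1)=D(x)$. By the Gaussian bounds of Step~1, the products above and their derivatives are $O(e^{-\theta'j^3})$ for some $\theta'>0$. Hence $P$ is smooth, and $P$, $P'$ and $P''$ decay faster than any Gaussian density.

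Outside a compact set, $f$ is a finite Gaussian mixture. Thus $h=\lambda P''$ satisfies $|h|\le f/2$ for small $\lambda>0$, and $\int h=0$. Passing from $f$ to $f+\xi h$ adds $\xi\lambda D$ to $a$. By \eqref{key}, this leaves $\Lambda$ unchanged.

It remains to check that $\int x^2h=2\lambda\int P$ is positive. We have $P(x)=\{1-u(x)\}D(x)$ and $P(x-1)=-u(x)D(x)$. For $x<\delta'$, \eqref{alt} gives $0\le u(x)<1/5$, so $|P(x-1)|\le|P(x)|/4$. Since $P$ is even, for $m\in I$,
\[
\sum_{j\in\mathbb Z}P(m+j)\ge\frac{P(m)}3=\frac{\phi(m)U(m)}3.
\]
As $U>0$ on $I$ and $P=0$ off $I+\mathbb Z$, integrating over $I$ proves (a).

\medskip
\noindent{\bf Part (b).} Let $A$ be a convex function equal to $0$ far to the left and to $x$ far to the right. Its right derivative is the distribution function of a compactly supported law, for which $a(x)=A(x)-A(x-1)$. We construct such an $A$.

Let $m_0=1/3-\epsilon$ with $\epsilon>0$ small. For $m$ in a small neighborhood $I$ of $m_0$, put
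\[
u_0=\tfrac13+0.65(m-m_0)+K(m-m_0)^2,\qquad v_0=u_0-m,\qquad w=0.3+0.045(m-m_0),
\]
and prescribe
\[
A(m-1)=u_0-\frac{wu_0}{1-u_0},\qquad A(m)=u_0+w,\qquad A(m+1)=m+1+v_0-\frac{wv_0}{1-v_0}.
\]
Let $A=0$ on and to the left of $I-2$, and $A(x)=x$ on and to the right of $I+2$. Then $a(m)=w/(1-u_0)$ and $b(m)=w/(1-v_0)$, so that
\begin{equation}\label{free}
r(m-1)=u_0,\qquad r(m)=\frac{1-v_0}{1-u_0},\qquad r(m+1)=\frac1{v_0}.
\end{equation}

The slopes of $A$ at $m_0-2,\ldots,m_0+2$ do not depend on $K$. They equal
\[
0,\qquad 0.18875,\qquad 0.695,\qquad 0.755+O(\epsilon),\qquad 1.
\]
The four chords between these points have slopes $11/60$, $0.45$, $0.7+O(\epsilon)$ and $1-\epsilon\{1-b(m_0)\}$. For small $\epsilon$, the two lists interlace strictly. For large $K$, we have $A''>0$ at $m_0$ and $m_0\pm1$, because $w<(1-u_0)^2$ and $w<(1-v_0)^2$ at $m_0$. After shrinking $I$, we can therefore join the five pieces along their end tangents to form a convex function. The corner in $(m_0-1,m_0)$ is an atom whose mass is as close as we wish to $0.695-0.18875>1/2$.

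Now add to $w$ a small nonzero function in $C_c^\infty(I)$. This changes $A$ only on $I+\{-1,0,1\}$ and preserves convexity. As \eqref{free} does not involve $w$, it leaves $\Lambda$ unchanged. This proves (b). Spreading the atom symmetrically over a short interval, in both distributions, does not affect $A$ on $I+\mathbb Z$, which justifies Remark~2. \qed

\subsection{Proof of Theorem~\ref{t3}}\label{a4}

Suppose that $F\ne\tilde F$. After rescaling, Lemma~\ref{l1} applies with step $\psi_1$ and with step $\psi_2$, to the same $P$ and the same $J$. A subscript $i$ indicates the threshold $\psi_i$.

\medskip
\noindent{\it Unbounded support.} By reflection, assume that $x_-=-\infty$. For all sufficiently negative $x$, \eqref{key} and Lemma~\ref{l1}(i) give
\[
P(x)=-r_i(x)\,\frac{1-u_i(x)}{1-u_i(x+\psi_i)}\,P(x+\psi_i),\qquad i=1,2.
\]
Here $u_i\to0$ and $b_i\to1$ at $-\infty$, and $0<a_2\le a_1\le(\psi_2/\psi_1)a_2$. So there are $B\ge1$ and $x_0$ such that
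\[
B^{-1}a_1(x)|P(x+\psi_2)|\le|P(x)|\le Ba_1(x)|P(x+\psi_1)|,\qquad x\le x_0.
\]
Fix $z\le x_0$, and let $x=z-N\psi_2$ and $N'=\lfloor N\psi_2/\psi_1\rfloor$. Iterating the two bounds gives
\[
B^{-N}|P(z)|\prod_{j=0}^{N-1}a_1(x+j\psi_2)\le|P(x)|\le B^{N'}\sup|P|\prod_{j=0}^{N'-1}a_1(x+j\psi_1).
\]
Since $a_1$ is positive and nondecreasing, it follows that
\[
|P(z)|\le B^{2N}\{Ba_1(z)\}^{N'-N}\sup|P|.
\]
For all sufficiently negative $z$, the right side tends to zero as $N\to\infty$. Hence $P$ vanishes on a half-line. By Lemma~\ref{l1}(iii), it vanishes everywhere, a contradiction.

\medskip
\noindent{\it Bounded support.} We use a rotation argument of the kind familiar from the periodicity theorem of \citet{fine1965}. Choose $z_0$ with $P(z_0)\ne0$ such that $z_0+\psi_1\mathbb Z+\psi_2\mathbb Z$ avoids the point where $r_2=1$. Define
\[
z_{l+1}=\begin{cases}z_l-\psi_2,&z_l>x_-+\psi_2,\\ z_l+\psi_1,&z_l\le x_-+\psi_2.\end{cases}
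\]
Suppose that $P(z_l)\ne0$. In the first case, clearly $z_{l+1}\in J$. In the second, Lemma~\ref{l1}(iv) gives $z_l+\psi_2\in J$, so again $z_{l+1}\in J$. By Lemma~\ref{l1}(iii) and induction, the values $P(z_l)$ are nonzero and alternate in sign.

The sequence eventually enters $(x_-,x_-+\psi_1+\psi_2]$, where it evolves as the rotation by $\psi_1$ of a circle of length $\psi_1+\psi_2$. If $\psi_2/\psi_1$ is irrational, the even-indexed points are dense in this interval. By continuity, $P$ then cannot have the opposite sign at the odd-indexed points. So $\psi_2/\psi_1=i/j$ for coprime integers $i,j$, and the sequence returns after $i+j$ steps. Alternation forces $i+j$ to be even. Hence $i$ and $j$ are both odd, contrary to the hypothesis. \qed

\subsection{Proof of Theorem~\ref{t4}}\label{a5}

Let $\bar F=T^{-1}\sum_{t=1}^TF_t$, which is nondegenerate by (P2).

\begin{lemma}\label{l3}
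Suppose that (P1) and (P2) hold and that $\psi_n\to\psi>0$ in probability. If some $F_t$ does not have the same AHQs as $\bar F$ at $\psi$, then $\psi_n$ detects the periodicity.
\end{lemma}

\begin{proof}
Let $\Lambda$ and $J$ refer to $\bar F$. For $\mu\in J$, put $\alpha=\Lambda(\mu)$ and $e_t=\E\dot\rho_{\alpha,\psi}(y_t-\mu)$, so that $\sum_{t=1}^Te_t=0$. If $e_t=0$ for all $\mu\in J$, then $F_t$ is nondegenerate and its function $\Lambda_t$ equals $\Lambda$ on $J$, hence everywhere by monotonicity. We can therefore fix $\mu$ with $(e_1,\ldots,e_T)\ne0$. Some $1\le j\le T/2$ then satisfies $\sum_{t=1}^Te_t\exp(2\pi\mathrm ijt/T)\ne0$.

With the regressors at frequency $2\pi j/T$, define
\[
M(\beta)=T^{-1}\sum_{t=1}^T\E\{\rho_{\alpha,\psi}(y_t-\mathbf x_t^\top\beta)-\rho_{\alpha,\psi}(y_t)\}.
\]
This function is finite, convex and differentiable. It tends to infinity with $\|\beta\|$, since the $\mathbf x_t$ span the parameter space. At the point with intercept $\mu$ and other coordinates zero, its gradient is $-T^{-1}\sum_te_t\mathbf x_t$, which is nonzero but has first coordinate zero. That point minimizes $M$ on the intercept axis, but not globally. Hence the compact convex set $\mathcal M$ of minimizers of $M$ has positive distance from this axis.

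Let $M_n$ be the corresponding sample average, computed with $\psi_n$. For fixed $\beta$, replacing $\psi_n$ by $\psi$ changes each summand by at most $|\psi_n-\psi|\,|\mathbf x_t^\top\beta|$. The resulting summands are bounded, so (P1) and the covariance inequality for bounded mixing variables give $M_n(\beta)\to M(\beta)$ in probability. For convex functions, pointwise convergence in probability implies uniform convergence in probability on compact sets \citep[Convexity Lemma]{pollard1991}.

On the boundary of the $\delta$-neighborhood of $\mathcal M$, for any $\delta>0$, the function $M$ exceeds its minimum by a positive amount. By convexity, all minimizers of $M_n$ lie in this neighborhood with probability tending to one. For small $\delta$, their distance from the intercept axis is then bounded below, as required.
\end{proof}

For (a), the variables $y_t^2$ are uniformly integrable, as they have finitely many distinct laws. Truncation and the same covariance inequality show that $\hat\sigma_n$ converges in probability to the standard deviation $\sigma>0$ of $\bar F$. By Theorem~\ref{t1}, $\bar F$ is determined at $k\sigma$. Some $F_t$ differs from $\bar F$, so Lemma~\ref{l3} applies. For (b), Theorem~\ref{t3} shows that the AHQs of such an $F_t$ differ from those of $\bar F$ at $\psi_1$ or at $\psi_2$, and Lemma~\ref{l3} applies again. \qed

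\subsection{Proof of Theorem~\ref{t5}}\label{a6}

Let $\mu=\mu(\alpha)$ be the common AHQ at $\psi$ of the densities $f+\xi h$.

\medskip
\noindent{\bf Part (a).} The $y_t$ are independent and centered, with bounded fourth moments and $\Var(y_t)=\sigma^2+\xi_t\int x^2h$. Hence (P1) and (P2) hold, and $\psi_n:=k\hat\sigma_n=\psi+O_P(n^{-1/2})$. Let $\beta_0$ have intercept $\mu$ and other coordinates zero, and put
\[
S_n(\beta)=\frac1n\sum_{t=1}^n\dot\rho_{\alpha,\psi_n}(y_t-\mathbf x_t^\top\beta)\mathbf x_t,\qquad
s_n(\beta)=\frac1n\sum_{t=1}^n\E\dot\rho_{\alpha,\psi}(y_t-\mathbf x_t^\top\beta)\mathbf x_t.
\]
Then $s_n(\beta_0)=0$ for every $\alpha$ and $\nu$. The bounds below are uniform over $\alpha\in[\alpha_0,1-\alpha_0]$, $1\le\nu\le n/2$ and $\|\beta-\beta_0\|\le1$. The pairs $(\alpha,\beta)$ range over a bounded set.

Replacing $\psi_n$ by $\psi$ changes $S_n$ by $O_P(n^{-1/2})$. The summands are then independent, bounded and Lipschitz in $(\alpha,\beta)$. Apply Hoeffding's inequality on a grid of mesh $1/n$, with a union bound over the grid and over $\nu$. This gives $\|S_n-s_n\|\le\Delta_n$ for positive random variables $\Delta_n=O_P\{(\log n/n)^{1/2}\}$.

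The densities are at least $f/2$, so $\E\ddot\rho_{\alpha,\psi}(y_t-z)$ is bounded away from zero for bounded $z$. The eigenvalues of $n^{-1}\sum_t\mathbf x_t\mathbf x_t^\top$ are at least $1/2$. Hence, for some $d>0$,
\[
(\beta-\beta_0)^\top S_n(\beta)\le-d\|\beta-\beta_0\|^2+\Delta_n\|\beta-\beta_0\|.
\]
The right side is negative on the sphere $\|\beta-\beta_0\|=2\Delta_n/d$, whose radius is at most one with probability tending to one. The sample objective is convex with gradient $-nS_n$, so all its minimizers then lie inside this sphere. This proves \eqref{blind}.

For $k'\ne k$, note that $\bar F$ has density $f$ and $F_T$ has density $f+h$. They have unbounded support and the same AHQs at $k\sigma$. By Theorem~\ref{t3}, their AHQs differ at $k'\sigma$, and Lemma~\ref{l3} applies.

\medskip
\noindent{\bf Part (b).} We may write $y_t$ as a fixed function of $\xi_t$ and the $t$th term of an independent i.i.d.\ uniform sequence. So $\{y_t\}$ is stationary and strongly mixing, with density $f$. Given $\{\xi_t\}$, the scores $Z_t=\dot\rho_{\alpha,\psi}(y_t-\mu)$ are independent, bounded and centered, with variances of the form $w_0+w_1\xi_t$, where $w_0>0$. They are therefore uncorrelated, and $g(\cdot,\alpha,\psi)$ is a positive constant.

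Let $\mathbf z_{nt}$ stack the regressors at the $q$ frequencies of the test. The conditional covariance matrix of $n^{-1/2}\sum_tZ_t\mathbf z_{nt}$ is
\[
\frac{w_0}n\sum_{t=1}^n\mathbf z_{nt}\mathbf z_{nt}^\top+\frac{w_1}n\sum_{t=1}^n\xi_t\mathbf z_{nt}\mathbf z_{nt}^\top.
\]
The first term converges by Fourier orthogonality. The second tends to zero in mean square, because $\gamma_\xi$ is absolutely summable. The Lindeberg theorem, applied conditionally, gives a joint central limit theorem for the score sums.

We now use Theorem~1 of \citet{chen2025}. It applies to a stationary, strongly mixing series with a bounded positive density, absolutely summable score autocovariances, and this joint central limit theorem. It states that the $q$ ordinates converge jointly to independent exponential variables whose means are the values of the AHS at the limiting frequencies. These means are equal here, so the rejection probability tends to the nominal level.

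Finally, let $\psi'\ne\psi$. By Theorem~\ref{t3}, there is an $\alpha$ at which the AHQ $\mu'$ of $f$ at $\psi'$ differs from that of $f+h$. Then $e=\int\dot\rho_{\alpha,\psi'}(x-\mu')h(x)\,dx\ne0$. The score at $(\alpha,\psi')$ has conditional mean $e\xi_t$, so $\gamma(\tau,\alpha,\psi')=e^2\gamma_\xi(\tau)$ for $\tau\ne0$. Summing over $\tau$ gives the stated form of the AHS. \qed

\end{document}
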